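# Learning $k$ Unrelated Tasks with the Memory of One

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory lower bounds for learning natural models, proved by Brown, Bun, and Smith (COLT 2022) for one pass and by Li, Wang, and Zhang (COLT 2025) for several passes, are direct sum theorems. The stream mixes examples from $k$ unrelated subpopulations, and an information complexity argument charges the learner for each of them separately. This leaves two basic questions. Does memory always add up over unrelated learning tasks? Does information complexity always capture it?

We show that both answers are no. We construct a realizable learning task whose i.i.d. examples have $\mathrm{poly}(k)$ bits and are labeled by a single coordinate. For a parameter $T=\mathrm{poly}(k)$, learning one copy of the task from $N$ examples in $L$ passes requires $\Omega(k\log k\cdot\frac{T}{NL})$ bits of memory. This holds for all $N$ and $L$, even if randomness is free and memory is averaged over time. Yet $k$ independent, randomly interleaved copies can be learned in one pass, from $5T$ examples per copy, with $O(k\log k)$ bits *in total*. The saving is a factor of $\Theta(k)$, the largest possible. The same task gives an exponential gap between the information a learner holds and the memory it needs.

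The main ingredient is a mechanism that makes a learner choose a long random address. A learner facing one task cannot steer this address into any small set, while a learner facing $k$ independent tasks can make all of them accept the same address.

**Keywords:** Multi-pass streaming, Memory-bounded learning, Direct sum, Information complexity

## 1. Introduction

A training stream often mixes data from many sources, and the learner has one memory for all of them. When the sources share structure, we expect joint training to save resources. This paper concerns sources that share nothing, because their parameters are drawn independently.

We work in the usual streaming model. The learner reads $N$ i.i.d. labeled examples from an unknown distribution $P$, in the same order in each of $L$ passes, and then outputs a classifier. Its error is the probability of mislabeling a fresh example from $P$. Only its memory is charged.

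**Definition 1 (Tasks and mixtures)** *A* task *is a distribution $\mathcal Q$ over distributions $P$ on $\{0,1\}^d\times\{0,1\}$. The error of a learner on $\mathcal Q$ is its expected error when $P\sim\mathcal Q$. We call $\mathcal Q$ an* indicator task *if every $P$ in its support has a coordinate that always equals the label.*

*In the* mixture *$\mathcal Q^{\oplus k}$, the distributions $P_1,\dots,P_k$ are drawn independently from $\mathcal Q$. Each example consists of a uniformly random identifier $j\in[k]$ and a labeled example from $P_j$.*

A mixture of indicator tasks is labeled by a *direct sum of $k$ indicators*, a function of the form $(j,x)\mapsto x_{i_j}$. Such a function takes $\kappa=k\log d$ bits to describe. Brown et al. (2022) proved that learning this class in one pass can take far more than $\kappa$ bits, and Li et al. (2025) extended the bound to any number of passes.

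**Theorem 2 (Li et al. (2025))** *Agnostically learning direct sums of $k$ indicators to constant error, from $N$ examples and in $L$ passes, requires $\tilde\Omega(\frac{k^2d}{NL})$ bits of memory.*

With $T=N/k$ examples per subpopulation, this is $k$ times the bound $\tilde\Omega(\frac d{TL})$ for a single subpopulation. Both papers conclude that, on their hard distribution, nothing beats learning the subpopulations separately. Their proofs bound the *information complexity* of one subpopulation, show that information complexity adds up over the mixture, and use it as a lower bound on memory.

Only the first of these steps depends on the particular task. If information complexity always matched memory, the same argument would give a general law: unrelated tasks cannot share memory.

**Remark 3** *Such a law must discount two simple savings. Tasks that need much memory only briefly can take turns, and tasks that need a long random seed can share one. We therefore measure a single-task learner by its* cumulative memory *$\mathrm{CM}$, the expected sum of the lengths of its states, and we give it random bits for free.*

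> *Question 1: With the same number of examples per task, do $k$ unrelated learning tasks always need about $k$ times the average memory of one? Is information complexity a complete method for proving memory lower bounds for learning?*

### 1.1. Our contributions

We answer Question 1 in the negative, using the same hypothesis class as Theorem 2.

**Theorem 4** *Let $k$ be a sufficiently large power of two and let $T=k^5$. There is an indicator task $\mathcal Q$ in dimension $d=k^{\Theta(1)}$ with the following properties.*

*(a) Every learner $\mathcal A$ with error at most $1/4$ on $\mathcal Q$ has $\mathrm{CM}(\mathcal A)=\Omega(Tk\log k)$, whatever its number of examples and passes. In particular, with $N$ examples and $L$ passes it needs $\Omega(k\log k\cdot\frac T{NL})$ bits of memory.*

*(b) A deterministic one-pass learner achieves error at most $0.01$ on $\mathcal Q^{\oplus k}$ from $5kT$ examples, and never uses more than $O(k\log k)$ bits of memory.*

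Thus, in one pass with $O(T)$ examples per task, one task needs $d^{\Omega(1)}$ bits while $k$ tasks need $O(\log d)$ bits each. The joint learner is proper, and its whole memory is within a constant factor of the length $\kappa$ of its output.

The saving cannot exceed $O(k)$, since a single-task learner can simulate the other $k-1$ tasks with its free random bits. It also persists for arbitrarily many tasks, by splitting them into groups of $k$. It therefore occurs in the regime of Theorem 2, where total memory far exceeds the size of an example.

Our second theorem concerns the proof method. Let $\theta$ denote the hidden parameters of $P$. The measure $\mathrm{IC}(\mathcal A,X\mid\theta)$ used by Brown et al. (2022) and Li et al. (2025) charges for information about the examples beyond $\theta$. We show that it falls short even if information about $\theta$ is charged as well.

**Theorem 5** *The task $\mathcal Q$ of Theorem 4 has a one-pass learner $\mathcal A$ that uses private randomness and $N=5T$ examples, has error at most $0.01$, and has states $M_1,\dots,M_N$ satisfying*
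$$\mathrm{IC}(\mathcal A,X\mid\theta)+\sum_{i=1}^N I(M_i;\theta)=O(T\log k).$$

This learner holds $O(\log k)$ bits of information per step. By Theorem 4(a), every one-pass learner with the same sample size and error holds $\Omega(k\log k)$ bits of memory per step.

The task is built for this purpose, and the exponent in $d=k^{\Theta(1)}$ is large. Our learners are memory-efficient, and we make no claim about their running time. We leave open whether such savings occur for natural distributions, or when an example is much shorter than the memory needed for one task.

#### 1.1.1. ADDRESSES THAT CANNOT BE STEERED

The features of our examples contain hints about the target. To decode a hint, the learner must already hold an *address* of $\Theta(k\log k)$ bits that the task has approved. Useful hints are rare, so the address must stay in memory for a long time.

An address is approved at the end of a walk on a fixed graph. The edges are labeled by $k$-tuples. At each step the task names a random challenge, and the learner must take an edge whose label contains it. With $k$ tasks, the learner takes the edge labeled by all $k$ challenges, so one walk serves them all.

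With one task, the learner controls $k-1$ entries of every label and would like to finish at an address with a short description. Our key lemma (Lemma 13) shows that it cannot. We enforce this walk on an exponentially large graph using only i.i.d. examples of polynomial length.

### 1.2. Related works

**Information complexity in streams.** The measure in Theorem 5 is due to Braverman et al. (2020) for one pass and Braverman et al. (2024) for several. Direct sum arguments based on information give lower bounds for many concrete problems, including approximate counting (Aden-Ali et al., 2022) and detecting planted structures (Garg et al., 2026). Kazemi and Jog (2026) revisit the bounds of Li et al. (2025) for biased bits. Theorem 4 limits this approach in general. Any lower bound on memory that multiplies by $k$ under mixtures is only $O(\log k)$ on our task at $5T$ examples.

**General direct sum questions.** The closest earlier work is by Rao and Sinha (2016). For streams of $n$ independent updates from a known distribution, they show that $k$ parallel copies need $\Omega(k/n)$ times the average memory of one, provided the latter is $\Omega(n)$. In learning, the examples are independent only conditionally on an unknown parameter.

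In two-party communication, Feder et al. (1995) obtained savings by sharing random seeds, and Ganor et al. (2015) separated information from communication exponentially. The latter gap relies on a huge number of rounds, since protocols can be compressed with constant overhead per round (Braverman and Rao, 2011). A streaming algorithm already pays for every step, so that gap does not carry over.

Girard et al. (2015) study space savings for several functions of the *same* input. Nachum et al. (2018) prove a direct sum result for the information in a learner's output.

**Tools from other areas.** Our walk is a random selection protocol in the sense of Goldreich et al. (1998). Doron et al. (2023) showed that adversarial walks on strong expanders accumulate entropy, and our use of an expander follows that idea. Steps are checked by a line test against one secret point of a low-degree extension, as in Raz (2005). We protect the test against rewinding by using hash chains (Merkle, 1989) and deriving its coins from the claim being checked (cf. Barak et al., 2001).

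We also use the hashing of Siegel (2004) and a variant of presampling (Unruh, 2007; Göös et al., 2016; Coretti et al., 2018). We prove the versions we need. The only substantial result used without proof is the lifting theorem of Göös et al. (2017).

## 2. Preliminaries

Logarithms are in base two, and $\mathrm H$ denotes entropy. Every $o(1)$ term tends to zero as $k\to\infty$, uniformly over the algorithms considered. We use Pinsker's inequality and the fact that $\sum_i I(W;U_i)\le \mathrm H(W)$ for independent $U_i$.

### 2.1. Memory and information

States are nonempty binary strings, and the initial state is a fixed bit. The next state is an arbitrary function of the current state, the current example, the step number, and a random string that is always available at no charge. This covers the private and semi-private randomness of Li et al. (2025).

The classifier is a function of the final state and the random string. We treat its evaluation as one more step, at position $N+1$ of the last pass. This step reads the final state and an unlabeled test example, and produces a predicted label.

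The *cost* of a run is the total length of the states entering its $NL+1$ steps, and $\mathrm{CM}(\mathcal A)$ is the expected cost. A learner with $S$ bits of memory satisfies
$$NL+1\le \mathrm{CM}(\mathcal A)\le (NL+1)S.$$

For a one-pass learner with private randomness, reading labeled examples $X_1,\dots,X_N$, the information complexity is
$$\mathrm{IC}(\mathcal A,X\mid\theta)=\sum_{i=1}^N\sum_{j=1}^i I(M_i;X_j\mid M_{j-1},\theta).$$

### 2.2. Query-to-communication lifting

A *sharing* of $z\in\{0,1\}^n$ is a pair $\alpha\in[n^{256}]^n$, $\beta\in(\{0,1\}^{n^{256}})^n$ such that bit $\alpha_i$ of $\beta_i$ equals $z_i$ for every $i$.

**Theorem 6 (Göös et al. (2017), Theorem 2 and Section 3.4)** *There is a randomized procedure with the following property. Let $\Pi$ be a deterministic protocol of cost at most $C\le n$, in which Alice holds $\alpha$ and Bob holds $\beta$. The procedure makes $O(C)$ queries to $z$ and outputs a transcript or a failure symbol. For every $z$, its output is within total variation distance $o(1)$, as $n\to\infty$, of the transcript of $\Pi$ on a uniformly random sharing of $z$. The procedure walks down a single path of the protocol tree and inspects only the nodes on that path.*

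The last sentence describes the simulation in their proof (their Figure 2). We need it to handle a third party.

## 3. Proof Sketch

We first define the task in full, and then outline the lower and upper bounds.

### 3.1. Task Definition

Let $\mathbb F$ be the field with $k^{40}$ elements, and let $\mathbb F^*=\mathbb F\setminus\{0\}$. Set
$$\lambda=k\log|\mathbb F|,\quad m=20k,\quad J=\lambda+1,\quad R=k^2,\quad T=k^5,\quad q=k^7,\quad t=k^{20}/4.$$

A *key table* is a function $K:[m]\times\mathbb F\to\mathbb F$. Its *key* at $v\in\mathbb F^m$ is $K[v]=\sum_{i}K(i,v_i)$.

**Lemma 7 (Addresses)** *There is a set $V\subseteq\mathbb F^m$ of size $2^{4\lambda}$ such that, for a uniformly random key table $K$, the keys $K[v]$ with $v\in V$ are uniform and $t$-wise independent.*

**Lemma 8 (Moves)** *There is a map $\Gamma:V\times\mathbb F^k\to V$ with the following property. For $Z\subseteq V$, let $\partial Z$ be the set of $u\in V$ such that $\Gamma(u,w)\in Z$ for at least eight labels $w$. Then $|\partial Z|<|Z|/2$ whenever $1\le|Z|\le2^\lambda$.*

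Fix such $V$ and $\Gamma$; they are known to every learner. For $y\in\mathbb F$, a pair $(u,v)\in\mathbb F^m\times\mathbb F^m$ is *$y$-legal* if $u\in V$ and $v=\Gamma(u,w)$ for some $w$ that has $y$ as an entry.

Fix $\Delta\subseteq\mathbb F$ of size $k$ and a bijection $\mathbb F\to\Delta^{40}$, which writes each field element as $40$ digits. A pair $(u,v)$ then becomes a point $\zeta\in\Delta^{80m}$. By interpolation, there is a polynomial $\phi_y$ over $\mathbb F$, of total degree at most $D=80mk$, that equals the indicator of $y$-legality on $\Delta^{80m}$.

The walk is checked by a finite automaton that produces one output for each input symbol.

**Definition 9 (The verifier)** *The verifier has key tables $K_1,\dots,K_R$, offsets $b_1,\dots,b_R\in\mathbb F$, and secret data $\omega$. The secret data consists of the following independent, uniformly random objects:*

- *a hash function $G:\mathbb F^2\to\mathbb F$;*
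- *challenges $Y(j,h)\in\mathbb F$, for $0\le j<J$ and $h\in\mathbb F$;*
- *for each* session *$(j,h,h')$ with $0\le j<J$ and $h,h'\in\mathbb F$, a point $\rho\in\mathbb F^{80m}$ and a scalar $\tau\in\mathbb F^*$.*

*To* open *a handle $h\in\mathbb F$ as $v\in\mathbb F^m$, the user supplies pairs $(g_1,v_1),\dots,(g_m,v_m)$, one per step. With $g_0=h$, the verifier checks at step $i$ that $G(g_i,v_i)=g_{i-1}$. The verifier runs as follows.*

1. *In the start state, the user may ask for a value of $G$, or supply a handle $h$ and move to* checkpoint *$(0,h)$.*
2. *On reaching checkpoint $(j,h)$ with $j<J$, the verifier outputs $y=Y(j,h)$. The user supplies $h'$, which selects the pair $(\rho,\tau)$ of session $(j,h,h')$.*
   - *The user opens $h$ as some $u$, and then $h'$ as some $v$. After each successful opening step, the verifier outputs $\delta_i=(\rho_i-\zeta_i)/\tau$ for the $40$ digits $\zeta_i$ just read.*
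   - *The user supplies, one at a time, the nonconstant coefficients of a polynomial $p$ of degree at most $D$ with $p(0)=1$. If $p(\tau)=\phi_y(\rho)$, the verifier moves to checkpoint $(j+1,h')$.*
3. *At checkpoint $(J,h)$, the user supplies $\ell\in[R]$ and opens $h$ as some $v$. The verifier outputs $K_\ell[v]+b_\ell$. We say that it* releases a key at $v$.

*A failed check or a malformed input produces the output $\bot$. After a failure or a release, the verifier enters a dead state. All other steps output a blank.*

The parameters are built into the transition function. The state only records a phase, a few counters and $O(1)$ field elements, including a running sum for $p(\tau)$ or $K_\ell[v]$. So the state set $\mathcal S$ and the input and output alphabets have size $k^{O(1)}$, and they do not depend on the parameters.

We hide the states by giving them random names, which we call tokens.

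**Definition 10 (The sealed table)** *Fix a set of $|\mathcal S||\mathbb F|^2$ tokens, one of which is the public start token. Let $\nu$ be a uniformly random injection from $\mathcal S\times\mathbb F$ to the tokens that maps $(\mathrm{start},0)$ to the start token.*

*The table has one row for each pair of a token and an input symbol. Suppose that input $\iota$ takes state $\sigma$ to $\sigma'$ with output $o$. Then row $(\nu(\sigma,c),\iota)$ contains $(\nu(\sigma',c'),o)$, where $c'\in\mathbb F$ is uniform and independent for each row. All other rows are marked invalid.*

Each row has $O(\log k)$ bits, so the table is a string $z\in\{0,1\}^n$ with $|\mathbb F|\le n\le k^{O(1)}$.

**Definition 11 (The task)** *For $\ell^*\in\{0,1,\dots,R\}$, the task $\mathcal Q_{\ell^*}$ draws its hidden parameters $\theta$ as follows.*

1. *Draw a target $s\in\mathbb F^*$, key tables $K_1,\dots,K_R$ and secret data $\omega$, uniformly and independently. Set $b_\ell=s$ if $\ell=\ell^*$, and $b_\ell=0$ otherwise.*
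2. *Seal the resulting verifier into a table $z$, and draw a uniformly random sharing $(\alpha,\beta)$ of $z$.*

*To generate an example, draw a uniform $x\in\{0,1\}^{\mathbb F^*}$ and an independent* type. *Each type $\ell\in[R]$ has probability $1/T$, and two further types $\mathsf A,\mathsf B$ split the remaining probability equally. The* hint *consists of the type together with $K_\ell$, $\alpha$ or $\beta$, respectively, padded to a fixed length. The features are the hint and $x$. The label is $x_s$.*

*The task $\mathcal Q$ is $\mathcal Q_{\ell^*}$ with $\ell^*$ uniform in $[R]$ and included in $\theta$.*

This is an indicator task with $d=k^{\Theta(1)}$. We call the types $\ell\in[R]$ *quizzes*, and $\ell^*$ the *needle*. The task $\mathcal Q_0$ has no needle and is used only in the analysis.

### 3.2. Memory Lower Bound for One Task

Suppose that a learner has cumulative memory much smaller than $T\lambda$. This is too little to find $s$ from the labels, so the learner must use the needle.

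The examples of types $\mathsf A$ and $\mathsf B$ act as Alice and Bob. By Theorem 6, they give the learner no more than $q$ queries to the sealed table. Such queries can only run the verifier and rewind it. Expansion then shows that the released keys avoid any fixed set of $2^\lambda$ addresses.

Suppose the learner brings at most $\lambda/8$ bits in total to the examples containing $K_{\ell^*}$. Over all such choices of bits, what it extracts concerns the keys at fewer than $2^\lambda$ addresses. It cannot obtain a released key at any of these, so it has nothing to compare and cannot see the offset $s$.

The learner must therefore bring more than $\lambda/8$ bits to a constant fraction of the quizzes. They appear at random positions, and there are too many of them to remember between passes. This costs $\Omega(T\lambda)$.

### 3.3. Upper Bounds

The joint learner collects the $k$ challenges into a label $w$, moves from $u$ to $\Gamma(u,w)$, and proves this move to each verifier in turn. After $J$ moves it holds one address and $k$ short tokens. It then checks each arriving quiz against the corresponding verifier.

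The address has $4\lambda$ bits, so it carries only $O(\log k)$ bits of information about a typical task. Replacing the other tasks by private coins gives Theorem 5.

**Organization of the appendix.** Appendix A constructs $V$ and $\Gamma$. Appendix B analyzes the table and the verifier. Appendix C proves Theorem 4(a). Appendix D proves Theorems 4(b) and 5.

## Appendix A. Addresses and Moves

**Proof of Lemma 7.** Draw $|\mathbb F|^{4k}=2^{4\lambda}$ words from $\mathbb F^m$, uniformly and independently. Consider any $e$ of them, with $2\le e\le t$, and one coordinate. If no symbol occurs exactly once in this coordinate, then at least $e/2$ of the words repeat the symbol of an earlier word. This has probability at most
$$2^e(t/|\mathbb F|)^{e/2}=|\mathbb F|^{-e/4}.$$
It happens in all $20k$ coordinates with probability at most $|\mathbb F|^{-5ke}$. There are at most $|\mathbb F|^{4ke}$ ways to choose the $e$ words, and $\sum_{e\ge2}|\mathbb F|^{-ke}<1$.

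We can therefore fix the words so that every nonempty set of at most $t$ of them contains a word with a symbol that no other word of the set has in that coordinate. In particular, the words are distinct. The key of that word involves an entry of $K$ that the other keys do not involve, so it is uniform and independent of them. Remove the word and continue by induction. ∎

**Proof of Lemma 8.** Choose $\Gamma$ uniformly at random. There are $2^\lambda$ labels. For fixed $Z$ with $|Z|\le2^\lambda$, the events $u\in\partial Z$ are independent, and each has probability at most
$$\left(2^\lambda|Z|/|V|\right)^8\le|V|^{-4}.$$
Fix the size of $Z$ and put $e=\lceil|Z|/2\rceil$. There are at most $|V|^{3e}$ ways to choose $Z$ and a set of $e$ vertices. Hence some $Z$ of this size has $|\partial Z|\ge e$ with probability at most $|V|^{-e}$. Summing over the sizes gives at most $2\sum_{e\ge1}|V|^{-e}<1$. ∎

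## Appendix B. Addresses Cannot Be Steered

A *$q$-step user* makes at most $q$ calls to the verifier. In each call it picks an input word that it has already run, initially just the empty word, and appends one symbol. It receives the verifier's output on that symbol. Thus a user may rewind freely, but it never sees a state.

### B.1. Queries to the sealed table

**Lemma 12** *There is a randomized simulator, not depending on the verifier's parameters, that answers $q$ adaptive bit queries to the table by acting as a $q$-step user. For every fixed verifier and every querying algorithm, its answers are within total variation distance $o(1)$ of those given by a randomly sealed table.*

**Proof** We let each query return an entire row, and assume that no row is queried twice. The simulator associates an input word with each token it has issued. Initially it has issued only the start token, which is associated with the empty word.

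If a query uses a token that has not been issued, the simulator answers "invalid". Otherwise it appends the queried symbol to the token's word and calls the verifier. It returns the verifier's output together with a uniformly random token that has not appeared before, and associates that token with the longer word.

Now reveal the real table one query at a time. Say that a query is *exceptional* in either of the following cases.

- It uses a previously unseen token that lies in the image of $\nu$. This has conditional probability at most $|\mathcal S||\mathbb F|/(|\mathcal S||\mathbb F|^2-q-1)\le2/|\mathbb F|$.
- Its value $c'$ equals $0$ or an earlier value of $c'$. This has conditional probability at most $(q+1)/|\mathbb F|$.

As long as no query is exceptional, each valid row leads to a new pair $(\sigma',c')$, whose token is uniform among the unseen tokens. The two experiments can therefore be coupled to agree except with probability $q(q+3)/|\mathbb F|=o(1)$. ∎

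### B.2. Soundness of the verifier

**Lemma 13** *Fix the key tables, the offsets, a $q$-step user, and a set $Z\subseteq V$ with $|Z|\le2^\lambda$. With probability $1-o(1)$ over $\omega$ and the user's coins, every key is released at an address in $V\setminus Z$.*

**Proof** We reveal $\omega$ only as it is needed.

*Handles.* Each call evaluates at most one entry of $G$. Stop the interaction if two distinct evaluated entries have the same value. This has probability at most $q^2/|\mathbb F|$. Until then, induction on the opening steps shows that all successful partial openings of a given handle agree. If $h$ has been opened completely, write $u(h)$ for the resulting word.

*The line test.* Within one session, all branches of the interaction consequently read the same digits $\zeta_i$. The first time $\delta_i$ is needed, we may draw it uniformly and define $\rho_i=\zeta_i+\tau\delta_i$. This gives the correct joint distribution, because $\rho_i$ has not been used before. Once both handles are open, define
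$$p^*(X)=\phi_y(\zeta+X\delta).$$
This polynomial has degree at most $D$, and the verifier accepts $p$ exactly when $p(\tau)=p^*(\tau)$.

Consider a modified verifier that accepts exactly when $p=p^*$. The interaction with it is independent of all the scalars $\tau$. The original interaction agrees with it unless some submitted $p\ne p^*$ satisfies $p(\tau)=p^*(\tau)$, which has probability at most $qD/(|\mathbb F|-1)$.

We may thus work with the modified verifier. Whenever it accepts, $\phi_y(\zeta)=p^*(0)=p(0)=1$, so the move is legal.

*The walk.* Put $Z_J=Z$ and $Z_j=\partial Z_{j+1}$ for $j=J-1,\dots,1$. Since $J-1=\lambda$, Lemma 8 gives $Z_1=\emptyset$. We claim that, with high probability, every checkpoint $(j,h)$ reached with $j\ge1$ satisfies
$$u(h)\in V\setminus Z_j.\tag{1}$$
The word $u(h)$ is defined before the checkpoint is first reached, because $h$ is opened during the preceding move. That move is legal, so $u(h)\in V$. This proves (1) for $j=1$.

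Suppose that $(j,h)$ is reached for the first time, with $1\le j<J$, and satisfies (1). At most seven labels lead from $u(h)$ into $Z_{j+1}$, and together they have at most $7k$ entries. The challenge $Y(j,h)$ has not been used yet, so it equals one of these entries with probability at most $7k/|\mathbb F|$. Otherwise, every legal move from this checkpoint, on any branch, preserves (1).

At most $q$ checkpoints are reached. The total failure probability is therefore at most
$$\frac{q^2+7kq}{|\mathbb F|}+\frac{qD}{|\mathbb F|-1}=o(1).$$
A key released from checkpoint $(J,h)$ is released at $u(h)$, so (1) with $j=J$ completes the proof. ∎

## Appendix C. A Lower Bound for One Task

Set the *budget* to $B=T\lambda/1000$, and fix a learner with $NL+1\le B$. Its *truncated run* is the longest prefix of steps whose entering states have total length at most $B$. We call these steps *executed*.

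A quiz $\ell$ is *exposed* if the states entering executed steps at examples of type $\ell$ have total length greater than $\lambda/8$. Let $\mathsf{Win}$ be the event that all steps are executed and the prediction is correct. We write $\Pr_\ell$ for probability under $\mathcal Q_\ell$.

We will use the following count twice. The number of tuples of nonempty binary strings with total length at most $e$ is
$$1+\sum_{i=1}^e2^i\,2^{i-1}\le4^e.\tag{2}$$

### C.1. Few quizzes are exposed

**Lemma 14** $\frac1R\sum_{\ell=1}^R\Pr_0[\ell\text{ is exposed}]\le\frac1{10}+o(1)$.

**Proof** Fix $\theta$, the learner's random string, and the $x$-parts of all examples. Only the types remain random. Let $\xi_i$ indicate that position $i$ holds a quiz. These variables are independent, each with mean $R/T$.

By a Chernoff bound, with probability $1-o(1)$ at most $R/20$ quizzes appear in the first $T/64$ positions. If $N+1\le T/64$, this proves the lemma. Assume otherwise.

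Let $W_i$ be the total length of the states entering executed steps at position $i$. Since $\sum_iW_i\le B$, some $i_0\le T/64$ has $W_{i_0}\le64B/T\le\lambda$.

A *guess* specifies the number of executed steps, a position $i_0\le T/64$, and the states entering the executed steps at $i_0$, with total length at most $\lambda$. By (2), there are at most $BT4^\lambda$ guesses. For a fixed guess, run the corresponding passes side by side from position $i_0$. Stop each one at its end or at the guessed truncation point. This defines lengths $W_i'$ for $i\ge i_0$, and $W'_i$ depends only on the types at positions $i_0,\dots,i-1$.

Put $w_i=\min(W'_i/\lambda,1)$. Since $\exp(w)\le1+2w$ on $[0,1]$, conditionally on the earlier types we have
$$\mathbb E[\exp(w_i\xi_i)]\le\exp(2w_iR/T).$$
Hence $\exp\big(\sum_{i\ge i_0} w_i(\xi_i-2R/T)\big)$ has expectation at most one. By Markov's inequality,
$$\sum_{i\ge i_0}w_i\xi_i\le\frac{2R}T\sum_{i\ge i_0}w_i+\frac R{400}\tag{3}$$
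except with probability $\exp(-R/400)$. As $\lambda=o(R)$, with probability $1-o(1)$ inequality (3) holds for all guesses at once.

For a correct guess, $W_i'=W_i$ and $\sum_iw_i\le B/\lambda=T/1000$. The right side of (3) is then at most $R/500+R/400<R/160$. Each exposed quiz that does not appear in the first $T/64$ positions contributes at least $1/8$ to the left side. There are thus at most $R/20$ such quizzes, and at most $R/10$ exposed quizzes in all. ∎

### C.2. An unexposed needle is invisible

Let $E_\ell$ be the event that $\ell$ is exposed or $\mathsf{Win}$ occurs.

**Lemma 15** *For every $\ell\in[R]$, we have $|\Pr_\ell[E_\ell]-\Pr_0[E_\ell]|=o(1)$.*

**Proof** Fix the target $s$, the learner's random string, the types and $x$-parts of all examples, and all key tables other than $K=K_\ell$. These have the same distribution in both experiments. The experiments now differ only in whether the offset $b_\ell$ is $s$ or $0$.

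*Step 1: a protocol.* Give $\alpha$ to Alice, $\beta$ to Bob, and $K$ to a third party, Charlie. They simulate the truncated run, with the holder of the current hint announcing the next state in a self-delimiting code. Steps at other quizzes need no communication.

They stop as soon as the budget would be exceeded. If Alice or Bob computes a state that would exceed it, she or he sends only a stop signal. They also stop just before a step that would expose $\ell$. The transcript determines whether $E_\ell$ occurs, and Alice and Bob send $O(B)$ bits.

The states handed to Charlie form a tuple $\mu$ of total length at most $\lambda/8$, which we call a *request*. By (2), there are at most $2^{\lambda/4}$ requests. To each state, Charlie replies with the result of his step if it has at most $B$ bits, and with $\bot$ otherwise. Because the types are fixed, his replies are a function of $\mu$ and $K$. For each $\mu$, they take at most $2^{(B+1)\lambda/8}\le2^\Lambda$ values, where $\Lambda=k^8$.

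*Step 2: a user.* For each fixed $K$, this is a deterministic protocol between Alice and Bob. Apply Theorem 6, which makes $O(B)\le q$ queries to $z$. The procedure inspects only one path, and the nodes on that path depend on $K$ only through Charlie's replies along it. Answer its queries with the simulator of Lemma 12.

We obtain a $q$-step user that also sends Charlie one request, chosen adaptively, and outputs a bit. The user itself does not depend on $K$, $\omega$ or $b_\ell$. In both experiments, the probability that it outputs $1$ is within $o(1)$ of the probability of $E_\ell$.

*Step 3: partitioning the key tables.* Let $\eta=k^{-8}$. For $Z\subseteq V$, write $K[Z]=(K[v])_{v\in Z}$. For each request $\mu$,divide the key tables into classes according to Charlie's replies. Split each class into *pieces* as follows.

Let $\mathcal K$ be the part of the class that remains. While $\Pr[K\in\mathcal K]\ge2^{-\Lambda-\lambda}$, choose a largest $Z\subseteq V$, subject to $|Z|\le t$, for which some $c\in\mathbb F^Z$ satisfies
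$$\Pr\big[K[Z]=c\mid K\in\mathcal K\big]\ge(2^\eta/|\mathbb F|)^{|Z|}.\tag{4}$$
The empty set qualifies, so such a $Z$ exists. Remove the piece $\mathcal K'=\{K\in\mathcal K:K[Z]=c\}$, and call $Z$ its *fixed set*.

By Lemma 7, the left side of (4) is at most $2^{\Lambda+\lambda}|\mathbb F|^{-|Z|}$. Therefore
$$|Z|\le(\Lambda+\lambda)/\eta\le2k^{16}\le t-q.$$
The maximality of $Z$ now implies that, for every $U\subseteq V\setminus Z$ with $|U|\le q$ and every $c'\in\mathbb F^U$,
$$\Pr\big[K[U]=c'\mid K\in\mathcal K'\big]\le2^{\eta q}|\mathbb F|^{-|U|}.\tag{5}$$

The probability that, for some request, $K$ lies in no piece is at most $2^{\lambda/4}\cdot2^\Lambda\cdot2^{-\Lambda-\lambda}=o(1)$. For every other $K$, let $Z^*(K)$ be the union, over all requests, of the fixed sets of the pieces containing $K$. Then
$$|Z^*(K)|\le2^{\lambda/4}\cdot2k^{16}\le2^\lambda.$$
This set does not depend on $\omega$. We may therefore apply Lemma 13 for each fixed $K$, regarding Charlie as part of the user. For either value of $b_\ell$, with probability $1-o(1)$ the set $Z^*(K)$ is defined and all keys are released in $V\setminus Z^*(K)$. Call such a run *good*.

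*Step 4: an ideal experiment.* In the ideal experiment, the keys released for quiz $\ell$ are replaced by independent uniform values, one for each address. This experiment does not depend on $b_\ell$.

Fix $\omega$ and the user's coins. A *view* lists Charlie's replies and the keys released for quiz $\ell$. It determines the request $\mu$, the set $U$ of addresses of these keys, their values $c'$, and the user's output.

Consider a view, and a piece $\mathcal K'$ in the class given by its request and replies. Suppose that $U$ lies in $V$ and avoids the fixed set of $\mathcal K'$, as it does in every good run. In the ideal experiment, this view occurs together with $K\in\mathcal K'$ with probability
$$\Pr[K\in\mathcal K']\cdot|\mathbb F|^{-|U|}.$$
In the real experiment, the corresponding probability is
$$\Pr\big[K\in\mathcal K'\text{ and }K[v]+b_\ell=c'_v\text{ for all }v\in U\big].$$
By (5), the second is at most $2^{\eta q}=2^{1/k}$ times the first. Sum over views and pieces, and average over $\omega$ and the coins. For each output value $o$,
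$$\Pr_{\rm real}[o]\le2^{1/k}\Pr_{\rm ideal}[o]+o(1).$$
Applying this to both output values shows that the real and ideal output distributions are $o(1)$-close. This holds for $b_\ell=s$ and for $b_\ell=0$, and the lemma follows. ∎

### C.3. The labels alone do not suffice

Without a needle, the learner faces a version of the hide-and-seek problem of Shamir (2014). We include a short proof of the weak bound that we need.

**Lemma 16** $\Pr_0[\mathsf{Win}]\le\frac12+o(1)$.

**Proof** Fix the learner's random string and all hints. Under $\mathcal Q_0$, these are independent of $s$. Give the vector $x_i$ and label $y_i$ at position $i$ to player $i\in[N+1]$. The players simulate the truncated run on a blackboard. If all steps are executed, the last player announces whether the prediction is correct. The transcript $\Pi$ has $O(B)$ bits and determines $\mathsf{Win}$.

Let $\mathcal U$ be the distribution in which all $x_i$ and $y_i$ are uniform and independent. Under $\mathcal U$, the event $\mathsf{Win}$ has probability at most $1/2$, and the signs $\chi_{i,s}=(-1)^{x_{i,s}+y_i}$ are uniform and independent. Put $\varepsilon_{i,s}=\mathbb E_{\mathcal U}[\chi_{i,s}\mid\Pi]$. Pinsker's inequality gives
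$$\sum_{i,s}\mathbb E_{\mathcal U}[\varepsilon_{i,s}^2]\le2\sum_{i,s}I(\Pi;\chi_{i,s})\le2\mathrm H(\Pi)=O(B).$$

With target $s$, the inputs have density $\prod_i(1+\chi_{i,s})$ with respect to $\mathcal U$. Under $\mathcal U$, the players' inputs remain independent given the transcript. So the likelihood ratio of the transcript is
$$\prod_i(1+\varepsilon_{i,s})\ge1-\sum_i|\varepsilon_{i,s}|.$$
The two transcript distributions are thus at distance at most $\sum_i\mathbb E_{\mathcal U}|\varepsilon_{i,s}|$. By Cauchy–Schwarz and $N+1\le B$, the average of this distance over $s$ is $O(B/\sqrt{|\mathbb F|})=o(1)$. ∎

### C.4. Proof of Theorem 4(a)

Suppose that $\mathrm{CM}(\mathcal A)\le B/10$ on $\mathcal Q$. Then $NL+1\le B$, and by Markov's inequality the cost exceeds $B$ with probability at most $1/10$. By Lemmas 15, 14 and 16, the prediction is correct with probability at most
$$\begin{aligned}
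\frac1{10}+\frac1R\sum_{\ell=1}^R\Pr\nolimits_\ell[E_\ell]
&\le\frac1{10}+\frac1R\sum_{\ell=1}^R\Pr\nolimits_0[\ell\text{ is exposed}]+\Pr\nolimits_0[\mathsf{Win}]+o(1)\\
&\le\frac7{10}+o(1).
\end{aligned}$$
For large $k$, the error therefore exceeds $1/4$. Hence every learner with error at most $1/4$ has $\mathrm{CM}(\mathcal A)>T\lambda/10^4=\Omega(Tk\log k)$. ∎

## Appendix D. Upper Bounds

### D.1. Proof of Theorem 4(b)

Fix the hidden parameters of all $k$ tasks arbitrarily, and let $N=5kT$.

**Running a verifier.** To read bit $z_i$ of a task's table, wait for an example of that task with type $\mathsf A$ and store $\alpha_i$. Then wait for one with type $\mathsf B$ and read bit $\alpha_i$ of $\beta_i$. This uses $O(\log k)$ bits and at most $6k$ examples in expectation. Given a token, one step of the verifier thus takes $O(k\log k)$ examples in expectation.

**Handles.** To compute a task's handle for $v\in V$, set $g_m=0$ and obtain $g_{i-1}=G(g_i,v_i)$ for $i=m,\dots,1$, using the start token. The handle is $g_0$, and this chain opens it as $v$. The chain occupies $O(\lambda)$ bits and is recomputed whenever it is needed.

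**Setup.** Begin at a fixed $u\in V$. Give each verifier its handle for $u$, and store the $k$ tokens and $k$ challenges that are returned. Then repeat the following $J$ times.

1. Let $w$ be the tuple of the $k$ current challenges, and put $v=\Gamma(u,w)$. The pair $(u,v)$ is legal for every one of these challenges.
2. For each task in turn, supply its handle for $v$, open the handles for $u$ and $v$, and store $\delta$. Send the coefficients of $p(X)=\phi_y(\zeta+X\delta)$, where $y$ is that task's challenge. Keep the new token and the new challenge, if any, and erase the workspace.
3. Replace $u$ by $v$.

Legality gives $p(0)=1$, and $\zeta+\tau\delta=\rho$ gives $p(\tau)=\phi_y(\rho)$. So every verifier accepts. Each coefficient of $p$ is a fixed function of $(y,u,v,\delta)$ and its index, so the coefficients need not be stored.

At the end, the learner keeps the final address $v$ and one token per task, for that task's final checkpoint.

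**Handling a quiz.** The learner is *busy* during the setup and while handling a quiz. It ignores quizzes that arrive when it is busy.

Otherwise, on receiving $(\ell,K_\ell)$ from task $j$, it stores $j$, $\ell$ and $K_\ell[v]$. Starting from a copy of the token of task $j$, it obtains $K_\ell[v]+b_\ell$ and subtracts. If the difference is nonzero, it is the target of task $j$, and the learner records it.

The output is the direct sum of the indicators of the recorded targets, with an arbitrary coordinate for any task that has none.

**Memory.** The learner holds $O(k)$ field elements, $O(k)$ tokens and $O(\log k)$ control bits. This is $O(k\log k)$ bits at all times.

**Error.** One move takes $O(m+D)=O(k^2)$ verifier steps per task. The expected length of the setup is therefore
$$J\cdot k\cdot O(k^2)\cdot O(k\log k)=O(k^5\log^2k).$$
Handling a quiz takes $O(m)$ verifier steps, or $O(k^2\log k)$ examples in expectation. The expected number of quizzes in the stream is $NR/T=5k^3$. So the expected number of busy steps is $O(k^5\log^2k)=o(kT)$.

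Fix a task. Each example is that task's needle with probability $1/(kT)$, independently of the past. Its target is recorded unless one of the following happens.

- Its needle does not appear in the first $N-k^3$ positions. This has probability at most $\exp(-5)+o(1)$.
- Its needle arrives while the learner is busy. This has probability at most $o(kT)/(kT)=o(1)$.
- Handling its first needle takes more than $k^3$ examples. By Markov's inequality, this has probability $o(1)$.

The error is thus at most $\exp(-5)+o(1)<0.01$. ∎

### D.2. Proof of Theorem 5

Consider the final address $v$ produced when the setup of Section D.1 is run to completion. It is a function of the independent parameters $\theta_1,\dots,\theta_k$. Hence
$$\sum_{e=1}^kI(v;\theta_e)\le\log|V|=4\lambda,$$
and we can fix $e$ with $I(v;\theta_e)\le4\log|\mathbb F|=O(\log k)$.

In each round, the challenges of the other tasks come from previously unused entries of their tables $Y$. They are therefore uniform, and independent of each other, of $\theta_e$ and of all earlier challenges.

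Let $\mathcal A$ run the same algorithm on a single task, with $N=5T$. In each round it puts the task's challenge in position $e$ of $w$, and fills the other positions with fresh private randomness. Its final address $v$ is a function of $\theta$ and these random entries, whether or not the stream is long enough to reach it. By the previous paragraph, $I(v;\theta)=O(\log k)$.

Reading a table bit now takes $O(1)$ examples in expectation. Repeating the calculation of Section D.1, the expected number of busy steps is $O(k^3\log^2k)$, and the error is at most $\exp(-5)+o(1)<0.01$.

When $\mathcal A$ is not busy, its state consists of $v$ and $O(\log k)$ other bits. When it is busy, its state has $O(\lambda)$ bits. Therefore
$$\sum_{i=1}^N\mathrm H(M_i\mid v)\le O(N\log k)+O(\lambda)\cdot O(k^3\log^2k)=O(T\log k).\tag{6}$$

Let $\mathcal F_j=(\theta,X_1,\dots,X_j,M_0,\dots,M_j)$. Given $(M_{j-1},\theta)$, the future of the run is independent of $\mathcal F_{j-1}$. Given $\mathcal F_{j-1}$, the example $X_j$ is independent of $v$. So, for $j\le i$,
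$$I(M_i;X_j\mid M_{j-1},\theta)=I(M_i;X_j\mid\mathcal F_{j-1})\le I(M_i;X_j\mid\mathcal F_{j-1},v),$$
and the last term is at most $\mathrm H(M_i\mid\mathcal F_{j-1},v)-\mathrm H(M_i\mid\mathcal F_j,v)$. Summing over $j\le i$ gives at most $\mathrm H(M_i\mid v)$.

We also have $I(M_i;\theta)\le I(v;\theta)+\mathrm H(M_i\mid v)$. Together with (6),
$$\mathrm{IC}(\mathcal A,X\mid\theta)+\sum_{i=1}^NI(M_i;\theta)\le N\cdot I(v;\theta)+2\sum_{i=1}^N\mathrm H(M_i\mid v)=O(T\log k).\qquad∎$$
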